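\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,dsfont}

\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\DP}{\mathrm{DP}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Localized demographic parity discloses the sensitive attribute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
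\maketitle

\begin{abstract}
Demographic parity (DP) holds when a prediction carries no information about the sensitive attribute. Localized DP saves accuracy by equalizing the group CDFs at only $M$ thresholds. We ask how much the resulting prediction reveals about the attribute. For two groups, the optimal localized predictor always reveals at least as much as the \emph{unconstrained} one, in Blackwell's order, and it identifies the group of every individual whose score it changes. As equally spaced thresholds are refined, it converges to the optimal DP predictor, while disclosure becomes complete wherever the group quantiles differ. We then show that the accuracy gain cannot be had without disclosure. For any number of groups and any disclosure budget, we determine the best gain over full DP up to a distribution-free error of order $M^{-2}$. Under $\epsilon$-local privacy, the fraction of the gain that survives is $\tanh(\epsilon/2)$. We also find the exact price of privacy for few thresholds and a small disparity. Finally, we study randomized thresholds: uniform dithering leaves a constant amount of disclosure, whereas triangular dithering reduces it to $O(1/M)$.
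\end{abstract}

\section{Introduction}

Scores computed for credit, hiring or insurance are often passed to people who are not meant to know a sensitive attribute $S$. Demographic parity (DP), which makes the score independent of $S$, then gives two guarantees at once. All groups pass every cutoff at the same rate, and the recipient of the score learns nothing about $S$.

In regression, DP can be costly. Charpentier, Denis, Elie, Hebiri and Hu \cite{source} therefore keep the first guarantee only at thresholds $z_1<\dots<z_M$, through the constraints
\[
\proba\big(f(X,S)\le z_m\mid S=s\big)=\ell_m\qquad\text{for all }s,m,
\]
with levels $\ell_m$ that are either prescribed or free. They present $M$ as the parameter of a continuum from the unconstrained predictor to full DP. As far as CDFs are concerned, this is correct.

We ask what happens to the second guarantee: \emph{how much does a locally fair score reveal about $S$?} One might expect it to reveal less as $M$ grows. The opposite is true. The cheapest way to reach parity at a threshold is to lift some members of one group just above it and to lower some members of the other group onto it. This creates two atoms, each made of a single group. It also empties two intervals of one group each. All four places identify their occupants.

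\paragraph{Related work.}
The optimal DP predictor is given by a Wasserstein barycenter \cite{chzhen,legouic}. Relaxations bound a Wasserstein distance \cite{cs,wang}, or impose parity on a range of quantiles \cite{he}, on a tail \cite{le}, or at finitely many thresholds \cite{source}. Their guarantees concern CDFs or quantiles, and so do not control what can be inferred about $S$. Our starting point, Proposition~\ref{prop:form}, adapts the truncated quantile functions of \cite{le}.

Reading unfairness as predictability of $S$ goes back at least to \cite{feldman}. Aalmoes et al.\ \cite{aalmoes} argue that group fairness protects against attribute inference, and Strack and Yang \cite{strack} describe the signals that are independent of $S$. In the other direction, experiments show that fair training can help membership inference \cite{chang}, and that knowing a model to be fair helps to reconstruct the sensitive attributes of its training set \cite{ferry}. Our observer sees a single prediction for a new individual, and the effect holds at the population level, against every decision problem about $S$.

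\paragraph{Our framework.}
We keep the model and the constraints of \cite{source}. We view a prediction as a statistical experiment about $S$ and compare predictions in Blackwell's order \cite{blackwell}.

\paragraph{Why Blackwell's order rather than one metric?}
A comparison in this order holds at once for total variation, mutual information, local privacy and the whole ROC curve of an optimal attacker. It is classical that close CDFs can belong to singular laws. What we show is that risk minimization under localized constraints \emph{selects} such laws.

\paragraph{Contributions.}
(i) For two groups, we identify exactly what the optimal localized predictor discloses (Theorem~\ref{thm:blackwell}).
(ii) We determine the trade-off between accuracy and disclosure over all locally fair predictors, for many thresholds (Theorem~\ref{thm:frontier}) and for few thresholds with a small disparity (Theorem~\ref{thm:few}).
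(iii) We show that dithering the thresholds once does not remove the effect, and that dithering them twice does (Theorem~\ref{thm:dither}).

\section{Statistical setting}\label{sec:setting}

\paragraph{Data and risk.}
We observe $(X,S,Y)$, where $|Y|\le A$ and $S$ takes finitely many values, with probabilities $\pi_s>0$. Conditioning on $S=s$ is written $\proba_s$, $\E_s$. The Bayes score is $T=\E[Y\mid X,S]$. We write $f$ both for a predictor and for the variable $f(X,S)$. Its excess squared risk is $\cE(f)=\E(f-T)^2$. Let $\mu_s$, $F_s$ and $Q_s$ be the law, CDF and quantile function of $T$ under $\proba_s$.

\paragraph{Non-atomicity.}
The following assumption from \cite{source} is in force throughout.

\begin{assumption}\label{ass:cont}
Each $F_s$ is continuous.
\end{assumption}

The rank $U=F_S(T)$ is then uniform and independent of $S$, and $T=Q_S(U)$ a.s. With $\bar Q=\sum_s\pi_sQ_s$, the optimal DP predictor is $f_{\DP}=\bar Q(U)$ \cite{chzhen,legouic}. Set $D=T-f_{\DP}$. Then $\E[D\mid U]=0$, and the price of full DP is $\cE_{\DP}=\E D^2$.

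\paragraph{Predictor classes and discretization.}
Fix $-A=z_0<z_1<\dots<z_{M+1}=A$ and let $\cZ=(z_1,\dots,z_M)$. A value $y$ belongs to \emph{cell} $c(y)=\#\{m\in[M]:y>z_m\}$. The class $\cF_K$ consists of the predictors with values in the regular grid $\cY_K=\{y_1,\dots,y_K\}$ of $[-A,A]$, of step $\eta=2A/(K-1)$. We assume that each cell contains a grid point.

As $K\to\infty$, the first grid point above $z_m$ tends to $z_m$ but stays in cell $m$. We therefore let $\cY_\infty$ be the \emph{disjoint} union of the closed cells $[z_j,z_{j+1}]$, $0\le j\le M$. Each threshold has two copies, ordered as $z_m<z_m^+$, with the same numerical value. The corresponding class $\cF_\infty$ contains all predictors with values in $[-A,A]$.

For $0\le\ell_1\le\dots\le\ell_M\le1$, a predictor is \emph{$(\bl,\cZ)$-fair} if $\proba_s(f\le z_m)=\ell_m$ for all $s,m$. It is \emph{$\cZ$-DP} if this holds for some $\bl$.

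\paragraph{Disclosure.}
A \emph{signal} is a random variable defined jointly with $S$. We write $W'\preceq W$ if a single Markov kernel maps the $\proba_s$-law of $W$ to that of $W'$ for every $s$. Signals are \emph{equivalent} if this holds in both directions. The mutual information $I(S;W)$ is monotone in this order. For two groups, so is the total variation distance $\TV(W)\in[0,1]$ between the two conditional laws. A signal is \emph{$\epsilon$-private} if $\proba_s(W\in\cdot)\le e^\epsilon\,\proba_{s'}(W\in\cdot)$ for all $s,s'$. The value $\epsilon=\infty$ means no restriction.

\subsection{What the $(\bl,\cZ)$-fair predictor discloses}

Call the levels \emph{bracketed} if
\begin{equation}\label{eq:bracket}
\min_sF_s(z_m)\le\ell_m\le\max_sF_s(z_m)\qquad\text{for all }m.
\end{equation}
This covers the three prescriptions used in \cite{source}. ``Global'' corresponds to $\ell_m=\sum_s\pi_sF_s(z_m)$, and the two ``Target'' choices to $\ell_m=F_s(z_m)$ for a fixed $s$. It also covers free levels, by the next statement.

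\begin{proposition}[Form of the optimum]\label{prop:form}
Let $K\le\infty$ and $J=\#\{m:U>\ell_m\}$. Let $f_{\bl}$ be the point of cell $J$ of $\cY_K$ nearest to $T$. Then $f_{\bl}$ minimizes $\cE$ among the $(\bl,\cZ)$-fair predictors in $\cF_K$, and all minimizers have the same group laws. The $\cZ$-DP problem has a solution $f_{\cZ}$ of this form. If $K=\infty$, its levels are bracketed.
\end{proposition}

The scores that change cell in at least one group form the \emph{exposed set}
\[
\Omega=\bigcup_{m,s}\big\{t:\ \one\{t>z_m\}\ne\one\{F_s(t)>\ell_m\}\big\}.
\]
For bracketed levels and strictly increasing CDFs, $\Omega=\bigcup_m\big(\min_sQ_s(\ell_m),\,\max_sQ_s(\ell_m)\big]$.

\begin{theorem}[Exact disclosure]\label{thm:blackwell}
Consider two groups, bracketed levels and $K=\infty$. Then $f_{\bl}$ is equivalent to the signal $W$ that reports the score $T$ when $T\notin\Omega$, and reports the group label $S$ when $T\in\Omega$. Moreover, $W$ is a.s.\ a function of $f_{\bl}$. In particular,
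\[
T\preceq f_{\bl}\qquad\text{and}\qquad \TV(f_{\bl})=\TV(T)+(\mu_1\wedge\mu_2)(\Omega).
\]
Adding further bracketed pairs $(\ell_m,z_m)$ can only increase $f_{\bl}$ in the order $\preceq$.
\end{theorem}

The correction thus removes none of the information about $S$, and it gives away the group of everyone with a score in $\Omega$. For strictly increasing CDFs and given $\bl$, the three prescriptions of \cite{source} disclose exactly the same information.

The Kolmogorov--Smirnov (KS) distance does not detect this. Inside cell $j$, the CDF of $f_{\bl}$ in group $s$ is $F_s$ clipped to $[\ell_j,\ell_{j+1}]$, where $\ell_0=0$ and $\ell_{M+1}=1$. So the gap between the group CDFs does not increase at any point.

The conclusion does not depend on the doubled thresholds, on exact optimality, or on exact fairness.

\begin{proposition}[Stability]\label{prop:stable}
In the setting of Theorem~\ref{thm:blackwell}, let $f_n$ be predictors with values in $[-A,A]$ such that $\proba_s(f_n\le z_m)\to\ell_m$ for all $s,m$ and $\limsup\cE(f_n)\le\cE(f_{\bl})$. Then
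\[
\liminf\TV(f_n)\ge\TV(f_{\bl}),\qquad \liminf I(S;f_n)\ge I(S;f_{\bl}).
\]
\end{proposition}

This applies to the discretized optima of \cite{source} as $K\to\infty$, and to any estimator that is consistent in risk and in constraint violation.

\section{Accuracy under a disclosure budget}\label{sec:budget}

Could a different locally fair predictor keep the accuracy and avoid the disclosure? We now optimize over all of them.

\subsection{Many thresholds}

The number of groups is arbitrary here. A \emph{regular design} is one of the following:
\begin{itemize}
\item $K=\infty$ and $z_m=-A+mh$, with $h=w=2A/(M+1)$;
\item $K=L(M+1)$ for an integer $L\ge2$ and $z_m=y_{mL}$, with $h=L\eta$ and $w=h-\eta$.
\end{itemize}
In both cases $h$ is the spacing of the thresholds, and $w\in[h/2,h]$ is the diameter of each cell.

A \emph{budget} is any nonempty class $\fB$ of signals such that $W'\preceq W\in\fB$ implies $W'\in\fB$. The gain from localization under this budget is
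\[
\mathrm{Gain}(\fB)=\cE_{\DP}-\inf\{\cE(f):\ f\in\cF_K\text{ is $\cZ$-DP},\ f\in\fB\}.
\]
We compare it with a quantity that does not involve the thresholds,
\[
\Gamma(\fB)=\sup\big\{2\,\E[DB]:\ (U,B)\in\fB\big\},
\]
where $B\in\{0,1\}$ is drawn given $(U,S)$ with an arbitrary success probability $\beta_S(U)$.

\begin{theorem}[Accuracy--disclosure frontier]\label{thm:frontier}
For every regular design and every budget,
\[
w\,\Gamma(\fB)-h^2\ \le\ \mathrm{Gain}(\fB)\ \le\ w\,\Gamma(\fB)+2w^2 .
\]
The upper bound holds for arbitrary thresholds, with $w$ the largest cell diameter. Furthermore:
\begin{enumerate}
\item[(a)] with no restriction, $\Gamma=\E|D|$;
\item[(b)] for $\epsilon$-private signals, $\Gamma=\tanh(\epsilon/2)\,\E|D|$;
\item[(c)] for two groups and the budget $\TV\le\alpha$, $\Gamma=2\pi_1\pi_2\int_0^\alpha\delta(u)\,du$, where $\delta$ is the decreasing rearrangement of $|Q_1-Q_2|$.
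\end{enumerate}
\end{theorem}

The error terms depend neither on the distribution, nor on the number of groups, nor on the budget. To first order, the whole benefit of localization comes from one bit, written in the position of the prediction inside its cell. Without a budget, this bit says whether the individual's group lies above the barycenter at his or her rank. In case (b), it is optimal to apply randomized response \cite{warner} to that bit, a binary mechanism in the sense of \cite{kairouz}.

\begin{corollary}[The end of the continuum]\label{cor:limit}
In every regular design, $\E(f_{\cZ}-f_{\DP})^2\le h^2$. If $D\neq0$ a.s., then as $h\to0$,
\[
\liminf I(S;f_{\cZ})\ \ge\ H\big(\one\{D>0\}\mid U\big)\ >\ 0,
\]
where $H$ is the conditional entropy, and for two groups $\TV(f_{\cZ})\to1$. For two groups with $|Q_1-Q_2|\ge\Delta>0$ on $(0,1)$,
\[
\TV(f_{\cZ})\ge1-\frac{3h}{2\pi_1\pi_2\Delta}.
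\]
\end{corollary}

The case $L=2$ is included. On a fine grid, parity at every second grid point discloses $S$ almost completely, although parity at every grid point discloses nothing.

\subsection{Few thresholds}

Theorem~\ref{thm:frontier} is informative when $h$ is small relative to the disparity. For the opposite regime, fix $\cZ$ and take two groups with $\pi_1=\pi_2=1/2$ and
\[
F_1=F+\tfrac{\Delta}{2}\Psi,\qquad F_2=F-\tfrac{\Delta}{2}\Psi,\qquad \Delta\downarrow0 .
\]
Here $F$ has a continuous positive density $p$ on $[-A,A]$, the function $\Psi$ is $C^1$ with $\Psi(\pm A)=0$, and $\Psi(z_m)\neq0$ for some $m$. We use the Global levels $\ell_m=F(z_m)$. Let $\cE_\epsilon$ be the infimum of $\cE$ over the $\epsilon$-private $(\bl,\cZ)$-fair predictors in $\cF_\infty$.

\begin{theorem}[Price of privacy for a small disparity]\label{thm:few}
For fixed $\epsilon\in(0,\infty]$ and $\theta=\tanh(\epsilon/2)$,
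\[
\cE_\epsilon=\frac{\Delta^3}{12(\theta+\theta^3)}\sum_{m=1}^M\frac{|\Psi(z_m)|^3}{p(z_m)^2}+o(\Delta^3).
\]
If instead $\epsilon=O(\Delta)$, then $\cE_\epsilon\asymp\Delta^2\asymp\cE_{\DP}$.
\end{theorem}

Without privacy, localization lowers the price of fairness from order $\Delta^2$ to order $\Delta^3$. Privacy multiplies the latter by $2/(\theta+\theta^3)$. The score $T$ is itself $O(\Delta)$-private. Hence a locally fair predictor that merely reveals \emph{no more than the unconstrained score} already costs the same order as full DP.

\section{Particular setting: dithered thresholds}\label{sec:dither}

We now look for finitely many local constraints whose optimum does approach independence. Let $h=2A/(M+1)$ and $z_m=-A+mh$ for $m\in\mathbb Z$. Let $\xi_r$ be a sum of $r$ independent uniform variables on $[0,h]$, independent of the data. For two groups and $r\in\{1,2\}$, we require
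\begin{equation}\label{eq:dither}
\proba_1(f\le z_m+\xi_r)=\proba_2(f\le z_m+\xi_r)\qquad\text{for all }m\in\mathbb Z .
\end{equation}
Only $M+r$ of these constraints are nontrivial. The noise enters the constraint and is not added to the prediction. This differs from the dithering in \cite{source}, which breaks ties in the base score before the correction.

\begin{assumption}\label{ass:smooth}
The laws $\mu_1,\mu_2$ have positive Lipschitz densities $p_1,p_2$ on $[-A,A]$.
\end{assumption}

\begin{theorem}[Uniform and triangular dithering]\label{thm:dither}
Under Assumption~\ref{ass:smooth}, let $f^{(r)}$ minimize $\cE$ among the predictors with values in $[-A,A]$ that satisfy \eqref{eq:dither}. As $h\to0$:
\begin{enumerate}
\item[(i)] $\displaystyle\liminf\TV(f^{(1)})\ge\int_0^1\frac{|Q_1'-Q_2'|}{\max(Q_1',Q_2')}\,du$, which is positive unless $\mu_1=\mu_2$;
\item[(ii)] $\TV(f^{(2)})=O(h)$ and $0\le\cE_{\DP}-\cE(f^{(2)})=O(h^4)$.
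\end{enumerate}
\end{theorem}

The choice of $\xi_r$ is borrowed from quantization theory, where uniform dither makes the first moment of the error independent of the input and triangular dither does so for the first two \cite{gray}.

\begin{remark}[Comparison with transport]
Triangular dithering gives up almost all of the gain. If parity at given thresholds is not required, a gain of order $h$ is compatible with little disclosure. The geodesic predictor $f_{\DP}+\lambda D$ of \cite{cs} gains $(2\lambda-\lambda^2)\cE_{\DP}$. Its quantile functions are $\bar Q+\lambda(Q_s-\bar Q)$, so its total variation is $O(\lambda)$ under Assumption~\ref{ass:smooth}.
\end{remark}

\section{Numerical illustration}

The proof of Theorem~\ref{thm:blackwell} does not use boundedness, so it applies to $\mu_1=\mathcal N(0,1)$ and $\mu_2=\mathcal N(1/2,1)$. We take equal weights and Global levels. Then $\Omega=\bigcup_m(\Phi^{-1}(\ell_m),\Phi^{-1}(\ell_m)+1/2]$, where $\Phi$ is the normal CDF. The table evaluates the closed forms of Section~\ref{sec:setting} and involves no simulation.

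\begin{center}
\begin{tabular}{lcccc}
\toprule
Equalized quantiles & KS & TV & Share identified with certainty & Best accuracy in guessing $S$\\
\midrule
none & 0.20 & 0.20 & 0\% & 60\%\\
median & 0.19 & 0.38 & 19\% & 69\%\\
quartiles & 0.19 & 0.64 & 50\% & 82\%\\
deciles & 0.10 & 0.93 & 86\% & 96\%\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Overall conclusion.}
Optimal localized predictors approach DP in distribution while they move away from it in information. Their accuracy advantage over full DP is, to first order, the cell width times the value $\Gamma$ of what they disclose.

\section*{Impact Statement}

A score can pass a threshold audit and still let its recipient recover a protected attribute. When such scores are shared, a measure of disclosure should be reported next to the KS distance. The risk concerns recipients who see the score more precisely than its cell: the threshold decisions alone are independent of $S$. The decoding rule in our proofs could be misused, but it needs only the group histograms of the score, which an auditor can inspect as well.

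\appendix
\begin{center}\textbf{\Large Supplementary Materials}\end{center}

\paragraph{Appendix overview.}
All statements are proved below, in the order in which they appear.

\section{Proofs of main results}

\paragraph{Notation.}
For a possibly randomized predictor $f$ with values in the ordered set $\cY_K$, let $\nu_s$, $G_s$ and $q_s$ be its law, CDF and quantile function in group $s$. Its \emph{rearrangement} $f^\uparrow=q_S(U)$ is a deterministic predictor with the same group laws. It therefore satisfies the same fairness constraints and the same budgets. Since the monotone coupling is optimal for the quadratic cost,
\begin{equation}\label{eq:rearr}
\cE(f)\ \ge\ \cE(f^\uparrow)=\sum_s\pi_s\int_0^1(q_s-Q_s)^2=\sum_s\pi_sW_2^2(\mu_s,\nu_s).
\end{equation}
If $f$ is $(\bl,\cZ)$-fair, then $f^\uparrow$ lies a.s.\ in cell $J=j(U)$, where $j(u)=\#\{m:u>\ell_m\}$.

\subsection{Proofs for Section~\ref{sec:setting}}

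\begin{proof}[Proof of Proposition~\ref{prop:form}]
The predictor $f_{\bl}$ lies in cell $J$, so it is fair. For any fair $f$, we have $|f^\uparrow-T|\ge|f_{\bl}-T|$ a.s. The nearest point is a.s.\ unique, so \eqref{eq:rearr} gives optimality and uniqueness of the laws. The map $\bl\mapsto\cE(f_{\bl})$ is continuous on a compact set, so optimal levels exist.

Let $K=\infty$, and let $\ell'_m$ be the projection of $\ell_m$ on the interval in \eqref{eq:bracket}. The sequence $\bl'$ is nondecreasing. Since $Q_s(u)>z$ if and only if $u>F_s(z)$, the associated index $j'(u)$ is the projection of $j(u)$ on $[\min_sc(Q_s(u)),\max_sc(Q_s(u))]$. Wherever $j'(u)\ne j(u)$, cell $j'(u)$ is therefore strictly closer than cell $j(u)$ to every $Q_s(u)$, except at the finitely many $u$ where some $Q_s(u)$ is a threshold. If $\bl'\neq\bl$, this happens on a set of positive measure, and $\bl$ is not optimal.
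\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackwell}]
Put $b_s(t)=j(F_s(t))$, so that $J=b_S(T)$. The sets $\{m:t>z_m\}$ and $\{m:F_s(t)>\ell_m\}$ are initial segments of $[M]$. Hence $t\notin\Omega$ if and only if $b_1(t)=b_2(t)=c(t)$. We discard the null event on which $T\in\{z_0,\dots,z_{M+1}\}$ or $U\in\{\ell_1,\dots,\ell_M\}$.

We first recover $W$ from $f_{\bl}$. Suppose that $f_{\bl}$ is the point $y$ of cell $k$.
\begin{itemize}
\item If $z_k<y<z_{k+1}$, then $T=y$ and $b_S(y)=k=c(y)$. If $y\notin\Omega$, then $W=y$. If $y\in\Omega$, at most one group satisfies $b_s(y)=c(y)$, and this group is $S$.
\item If $y$ is the lower endpoint, then $T<z_k$. So $T\in\Omega$ and $F_S(z_k)\ge U>\ell_k$. By \eqref{eq:bracket}, at most one of the two groups satisfies $F_s(z_k)>\ell_k$. This determines $S$.
\item If $y$ is the upper endpoint, then $T>z_{k+1}$. So $T\in\Omega$ and $F_S(z_{k+1})\le U<\ell_{k+1}$. Again \eqref{eq:bracket} determines $S$.
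\end{itemize}

Conversely, let $W'$ be any function of $(T,S)$ that equals $T$ on $\{T\notin\Omega\}$. Then $W'\preceq W$: when $W$ is a score, output it, and when $W$ is the label $s$, draw from the law of $W'$ given $S=s$ and $T\in\Omega$. This applies to $f_{\bl}$, to $T$, and to the signal built from any subset of $\Omega$. Adding pairs enlarges $\Omega$, so all the comparisons follow. Finally, the common part of the two laws of $W$ has mass $(\mu_1\wedge\mu_2)(\Omega^c)$, which gives the formula for $\TV$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
View the group laws of $f_n$ as measures on the compact space $\cY_\infty$, and let $(\nu_1,\nu_2)$ be a weak limit point. The cells are open and closed, so the limit is $(\bl,\cZ)$-fair. By \eqref{eq:rearr} and continuity of $W_2$, we have $\sum_s\pi_sW_2^2(\mu_s,\nu_s)\le\cE(f_{\bl})$. By Proposition~\ref{prop:form}, the $\nu_s$ are the group laws of $f_{\bl}$. The whole sequence therefore converges to these laws. Total variation and relative entropy are jointly lower semicontinuous for weak convergence, which gives both inequalities.
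\end{proof}

\subsection{Proofs for Section~\ref{sec:budget}}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Step 1: an identity.}
Let $a_k$ be the lowest point of cell $k$. Suppose that $f=a_J+wV$, where $J$ is a function of $U$ and $V\in[0,1]$. Put $x^2=\E(f-f_{\DP})^2$. Expanding $T-f=D+(f_{\DP}-f)$ and using $\E[D\mid U]=0$ gives
\begin{equation}\label{eq:identity}
\cE_{\DP}-\cE(f)=2w\,\E[DV]-x^2 .
\end{equation}

\emph{Step 2: lower bound.}
Let $(U,B)\in\fB$. In a regular design, each point of $[-A,A]$ is within distance $h$ of both endpoints of some cell. Let $J$ be the first such cell for the point $\bar Q(U)$, and let $f=a_J+wB$, taken in cell $J$. This predictor is $\cZ$-DP because $J$ is independent of $S$. It belongs to $\fB$ because it is a function of $(U,B)$. By \eqref{eq:identity}, its gain is at least $2w\E[DB]-h^2$. Passing to $f^\uparrow$ removes the randomization.

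\emph{Step 3: upper bound.}
Let $f\in\fB$ be $\cZ$-DP, and let $w$ be the largest cell diameter. We may assume $f=f^\uparrow$. Then $f=a_J+wV$ with $J=j(U)$, and given $(S,J)$ the variable $V\in[0,1]$ is a nondecreasing function of $U$. Draw $B$ with success probability $\E[V\mid S,J]$.

We claim that $(U,B)\preceq f$. From $f$, read off $J$ and $V$. Draw a uniform point of the interval $j^{-1}(J)$ and, independently, a Bernoulli variable of mean $V$. Given $S$, this pair has the law of $(U,B)$. Thus $(U,B)\in\fB$ and $2\E[DB]\le\Gamma(\fB)$.

Given $(S,J)$, both $\bar Q(U)$ and $V$ are nondecreasing in $U$, so their covariance is nonnegative. Hence
\[
\E[DV]-\E[DB]=\E\,\mathrm{Cov}(D,V\mid S,J)\le\E\,\mathrm{Cov}(T,V\mid S,J).
\]
Let $(U',V')$ be a conditionally independent copy of $(U,V)$ given $(S,J)$. The pair $(U,U')$ is independent of $S$, and the differences $Q_s(U)-Q_s(U')$ have the same sign for all $s$. Since $|V-V'|\le1$,
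\begin{align*}
\E\,\mathrm{Cov}(T,V\mid S,J)&=\tfrac12\E\big[(Q_S(U)-Q_S(U'))(V-V')\big]
\le\tfrac12\E|\bar Q(U)-\bar Q(U')|\\
&\le\E|\bar Q(U)-a_J-w/2|\le x+w/2 .
\end{align*}
Substituting in \eqref{eq:identity},
\begin{equation}\label{eq:upper}
\cE_{\DP}-\cE(f)\le2w\E[DB]+2wx+w^2-x^2\le2w\E[DB]+2w^2 .
\end{equation}

\emph{Step 4: values of $\Gamma$.}
(a) The best choice is $B=\one\{D>0\}$, and $2\E D_+=\E|D|$ because $\E D=0$.

(b) Let $\theta=\tanh(\epsilon/2)$. For $a,b\ge0$ and $\epsilon<\infty$,
\begin{equation}\label{eq:tanh}
a\le e^\epsilon b\iff a-b\le\theta(a+b).
\end{equation}
So $(U,B)$ is $\epsilon$-private if and only if, for a.e.\ $u$ and all $s,s'$,
\[
\beta_s-\beta_{s'}\le\theta\min(\beta_s+\beta_{s'},\,2-\beta_s-\beta_{s'}).
\]
This implies $\beta_s-\beta_{s'}\le\theta$. Therefore
\[
2\E[DB]=2\E\big[D\,(\beta_S(U)-\min\nolimits_s\beta_s(U))\big]\le2\theta\,\E D_+=\theta\,\E|D| .
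\]
Taking $\beta=(1+\theta)/2$ where $D>0$ and $\beta=(1-\theta)/2$ elsewhere is private and gives equality.

(c) Here $\E[DB]=\pi_1\pi_2\int(Q_1-Q_2)(\beta_1-\beta_2)$ and $\TV(U,B)=\int|\beta_1-\beta_2|$. The best choice sets $\beta_1-\beta_2=\operatorname{sign}(Q_1-Q_2)$ on a set of measure $\alpha$ where $|Q_1-Q_2|$ is largest, and $\beta_1=\beta_2$ elsewhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
The gain of $f_{\cZ}$ is at least $w\E|D|-h^2$. By \eqref{eq:identity}, it is at most $w\E|D|-x^2$. Hence $x\le h$. Let $(U,B)\preceq f_{\cZ}$ be the signal of Step~3, and put $B^\star=\one\{D>0\}$. By \eqref{eq:upper} and $h/2\le w\le h$,
\begin{equation}\label{eq:bit}
2\,\E\big[|D|\one\{B\ne B^\star\}\big]=\E|D|-2\E[DB]\le2w+h^2/w\le3h .
\end{equation}
If $D\ne0$ a.s., this gives $\proba(B\ne B^\star)\to0$. Since $B^\star$ is a function of $(U,S)$ and the binary entropy is uniformly continuous,
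\[
I(S;f_{\cZ})\ge I(S;U,B)=H(B\mid U)-H(B\mid U,S)\longrightarrow H(B^\star\mid U).
\]
The limit is positive because $\E[D\mid U]=0$ forces both signs to occur at almost every rank.

For two groups, the middle term of \eqref{eq:bit} is at least $2\pi_1\pi_2\int|Q_1-Q_2|\,(1-|\beta_1-\beta_2|)$, and $\TV(f_{\cZ})\ge\int|\beta_1-\beta_2|$. Both claims on $\TV$ follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
\emph{Step 1: the risk in terms of CDFs.}
Write $e_s=G_s-F_s$. By Fubini's theorem,
\[
W_2^2(\mu_s,\nu_s)=\int_{-A}^A\int_{F_s(t)}^{G_s(t)}2\,(Q_s(u)-t)\,du\,dt .
\]
The inner integral equals $e_s(t)^2/F_s'(\zeta)$ for some $\zeta$ between $t$ and $Q_s(G_s(t))$. So $\cE(f^\uparrow)\asymp\int(e_1^2+e_2^2)$, uniformly for small $\Delta$.

The choice $G_1=G_2=F$ is fair and $0$-private, and costs $O(\Delta^2)$. Any DP predictor has $|e_1-e_2|=\Delta|\Psi|$. Thus $\cE_{\DP}\asymp\Delta^2$, and for $\cE_\epsilon$ we need only consider predictors of cost $O(\Delta^2)$. For these, $\|e_s\|_2\to0$. As $G_s$ is monotone and the $F_s$ are uniformly Lipschitz, also $\|e_s\|_\infty\to0$. Consequently
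\begin{equation}\label{eq:local}
\cE(f^\uparrow)=(1+o(1))\int\frac{e_1^2+e_2^2}{2p}.
\end{equation}

\emph{Step 2: lower bound.}
Apply \eqref{eq:tanh} to the set of predictions between $z_m$ and $t$. Since $G_1(z_m)=G_2(z_m)=\ell_m$, we get $|G_1-G_2|\le\theta|G_1+G_2-2\ell_m|$ at $t$. For $\theta=1$ this holds without privacy. By the triangle and Cauchy--Schwarz inequalities,
\[
v_m:=\big(\Delta|\Psi|-2\theta|F-\ell_m|\big)_+\le|e_1-e_2|+\theta|e_1+e_2|\le\sqrt{2(1+\theta^2)(e_1^2+e_2^2)} .
\]
That is,
\begin{equation}\label{eq:cone}
\frac{e_1^2+e_2^2}{2}\ge\frac{v_m^2}{4(1+\theta^2)} .
\end{equation}
If $\epsilon=O(\Delta)$ and $\Psi(z_m)\neq0$, then $v_m\ge\Delta|\Psi(z_m)|/2$ on a fixed neighborhood of $z_m$. This proves the second claim.

For fixed $\theta$, the function $v_m$ is supported within $O(\Delta)$ of $z_m$, so the supports are eventually disjoint. The substitution $t=z_m+\Delta y$ gives
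\[
\int\frac{v_m^2}{p}=\frac{\Delta^3|\Psi(z_m)|^3}{3\theta\,p(z_m)^2}+o(\Delta^3).
\]
With \eqref{eq:local} and \eqref{eq:cone}, this is the required lower bound.

\emph{Step 3: construction.}
No change is needed near a threshold with $\Psi(z_m)=0$. By symmetry, suppose $\Psi(z_m)>0$. For small $\Delta$, the set $\{v_m>0\}$ is an interval around $z_m$ on which $\Psi>0$. On this interval,
\[
\rho=\frac{2|F-\ell_m|+\theta\Delta\Psi}{1+\theta^2}
\]
is positive and increases as one moves away from $z_m$. Set $G_s(z_m)=\ell_m$, and on the rest of the interval set
\[
(G_1-\ell_m,\ G_2-\ell_m)=
\begin{cases}
\phantom{-}\frac\rho2\,(1+\theta,\ 1-\theta)&\text{for }t\ge z_m^+,\\[2pt]
-\frac\rho2\,(1-\theta,\ 1+\theta)&\text{for }t<z_m .
\end{cases}
\]
Outside these intervals, put $G_s=F_s$. On the interval around $z_m$, direct computation gives $|e_1-e_2|=v_m/(1+\theta^2)$ and $|e_1+e_2|=\theta v_m/(1+\theta^2)$ for $t\ne z_m$. So the pieces match at the ends, and \eqref{eq:cone} is an equality.

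The $G_s$ are CDFs on $\cY_\infty$ and satisfy the constraints. Their likelihood ratio is $e^{\pm\epsilon}$ on the modified intervals, including the atoms at $z_m$ and $z_m^+$, and $1+O(\Delta)$ elsewhere. For small $\Delta$, the predictor $q_S(U)$ is thus $\epsilon$-private, and by \eqref{eq:local} it matches the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dither}}

Let $\cV_1$ be the space of functions on $[-A,A]$ that are constant between consecutive knots $z_m$. Let $\cV_2$ be the space of continuous functions that are affine between them. The densities of the variables $z_m+\xi_r$, restricted to $[-A,A]$, span $\cV_r$. Hence \eqref{eq:dither} says that $G_1-G_2$ is orthogonal to $\cV_r$ in $L^2[-A,A]$. These constraints are closed under weak convergence, so a minimizer exists by compactness and \eqref{eq:rearr}.

Put $\sigma_1=\pi_2$ and $\sigma_2=-\pi_1$. For $g\in\cV_r$ with primitive $\phi$, integration by parts gives
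\begin{equation}\label{eq:lagr}
\cE(f)-2\pi_1\pi_2\int g\,(G_1-G_2)=\E\big[(f-T)^2+2\sigma_S\phi(f)\big].
\end{equation}
Let $\bar\nu$ be the law of $f_{\DP}$, with CDF $\bar F=\bar Q^{-1}$. Put $\tau_s=Q_s\circ\bar F$ and $g^\star=\tau_1-\tau_2$, so that $\tau_s(y)=y+\sigma_sg^\star(y)$. By Assumption~\ref{ass:smooth}, each $\tau_s'$ is Lipschitz and bounded away from zero, and $\bar\nu$ has a bounded density.

\begin{proof}[Proof of (i)]
\emph{Step 1: structure of the optimum.}
We may take $f=f^{(1)}$ of the form $q_S(U)$. Over randomized predictors, the risk and the $M+1$ constraints are linear. The vectors of constraint values fill a neighborhood of $0$, as one sees by perturbing the uniform law on the knots. So there is a Lagrange multiplier $g\in\cV_1$ for which $f$ minimizes \eqref{eq:lagr} without constraints. Hence $f$ a.s.\ minimizes $y\mapsto(y-T)^2+2\sigma_S\phi(y)$ on $[-A,A]$.

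If $f$ is an interior knot $z_m$, then $\sigma_Sg(z_m-)\le T-z_m\le\sigma_Sg(z_m+)$. Since $\sigma_1$ and $\sigma_2$ have opposite signs, at most one group has an atom at $z_m$.

If $f$ is not a knot, then $T=f+\sigma_Sg(f)$. So between two knots, $\nu_s$ is a translate of the restriction of $\mu_s$ to an interval. For a.e.\ $y$, its density $n_s(y)$ is either $0$ or $p_s(Q_s(u))$, for a rank $u$ with $q_s(u)=y$.

\emph{Step 2: passage to the limit.}
The constraints give $|\int_{-A}^y(G_1-G_2)|\le h$ for all $y$. Any weak limit point of $(\nu_1,\nu_2)$ therefore has equal components, with a quantile function $q$. Its cost is $\cE_{\DP}+\int(q-\bar Q)^2$. This cost is at most $\cE_{\DP}$, because $f_{\DP}$ is feasible. So $\nu_s\to\bar\nu$ weakly.

The $q_s$ are monotone with values in $[-A,A]$, and $\bar Q$ is a homeomorphism onto $[-A,A]$. Thus $q_s\to\bar Q$ uniformly on $(0,1)$. Writing $\tilde p_s=p_s\circ\tau_s$, we obtain that $n_s(y)$ is either $0$ or $(1+o(1))\tilde p_s(y)$, uniformly in $y$. With the continuous functions $\omega_s=\min(\tilde p_1,\tilde p_2)/\tilde p_s$, it follows that
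\[
\min(n_1,n_2)\le(1+o(1))\,\omega_s\,n_s\qquad\text{for }s=1,2 .
\]
The only possible common atoms are $\pm A$, and their masses tend to $0$. So for every continuous $\chi$ with values in $[0,1]$,
\[
\limsup\,(1-\TV(f))\le\int\big(\chi\omega_1+(1-\chi)\omega_2\big)\,d\bar\nu .
\]
Since $\tilde p_s\circ\bar Q=1/Q_s'$, the infimum over $\chi$ is
\[
\int\min(\omega_1,\omega_2)\,d\bar\nu=\int_0^1\frac{\min(Q_1',Q_2')}{\max(Q_1',Q_2')}\,du .
\]
This proves the bound. The bound is zero only if $Q_1'=Q_2'$, and then $Q_1=Q_2$ because $Q_s(0)=-A$.
\end{proof}

\begin{proof}[Proof of (ii)]
The constants $C,\kappa>0$ depend only on $A$, the weights and the densities.

\emph{Step 1: the multiplier.}
For $y\in[-A,A]$, let $\Lambda(y,v)=F_1(y+\sigma_1v)-F_2(y+\sigma_2v)$. This function is Lipschitz and nondecreasing in $v$, and it vanishes at $v=g^\star(y)$. If $|\Lambda|<1$, one of the two arguments lies in $[-A,A]$, so the slope in $v$ is bounded below there. Hence $N(y,v)=\int_{g^\star(y)}^v\Lambda(y,v')\,dv'$ satisfies
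\[
\kappa\min(d^2,d)\le N(y,v)\le Cd^2,\qquad d=|v-g^\star(y)| .
\]
The functional $g\mapsto\int N(y,g(y))\,dy$ is coercive and differentiable on $\cV_2$. Let $g$ be a minimizer. The first-order condition says that $\Lambda(\cdot,g(\cdot))$ is orthogonal to $\cV_2$.

\emph{Step 2: error bounds.}
We use the standard finite-element argument. Let $e=g-g^\star$, and let $g_0\in\cV_2$ interpolate $g^\star$ at the knots. Then $\|g_0-g^\star\|_\infty\le Ch^2$ and $\|(g_0-g^\star)'\|_\infty\le Ch$. Comparing $g$ with $g_0$ gives
\[
\int\min(e^2,|e|)\le Ch^4 .
\]
The piecewise affine function $g-g_0$ is at least $\|g-g_0\|_\infty/2$ in absolute value on some interval of length $h/4$. For small $h$, this yields $\|e\|_\infty\le Ch^{3/2}$, and then $\|e\|_2\le Ch^2$. Every $\psi\in\cV_2$ satisfies $\|\psi'\|\le Ch^{-1}\|\psi\|$, both in $L^2$ and in $L^\infty$. Applying this to $g-g_0$ gives
\[
\|e'\|_\infty\le Ch^{1/2},\qquad\|e'\|_2\le Ch .
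\]

\emph{Step 3: the optimum.}
For small $h$, the slope of $y+\sigma_sg(y)=\tau_s(y)+\sigma_se(y)$ is bounded away from zero. So $y\mapsto(y-T)^2+2\sigma_S\phi(y)$ is uniformly strongly convex. Its unique minimizer $f$ on $[-A,A]$ has group CDFs $G_s=F_s(\tau_s+\sigma_se)$ on $[-A,A)$. Then $G_1-G_2=\Lambda(\cdot,g(\cdot))$, so $f$ is feasible by Step~1. By \eqref{eq:lagr}, $f=f^{(2)}$ a.s.

\emph{Step 4: conclusion.}
Recall that $\bar F=F_s\circ\tau_s$. The atoms of $\nu_s$ at $\pm A$ have mass $O(\|e\|_\infty)$. The derivative of $G_s-\bar F$ is at most $C(|e|+|e'|)$ in absolute value wherever $\tau_s+\sigma_se\in[-A,A]$. The remaining set has length $O(\|e\|_\infty)$, and the derivative is bounded there. Each $\nu_s$ is thus within $O(h)$ of $\bar\nu$ in total variation.

Finally, $f$ and $f_{\DP}$ are both feasible, so \eqref{eq:lagr} equals the excess risk for each. The derivative of the pointwise objective at $f_{\DP}$ is $2\sigma_Se(f_{\DP})$. By strong convexity,
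\[
0\le\cE_{\DP}-\cE(f)\le C\,\E\big[e(f_{\DP})^2\big]\le Ch^4 .\qedhere
\]
\end{proof}

\end{document}
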